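\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbf 1}
\newcommand{\dd}{\mathrm d}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\begin{document}

\title{\Large The Kaplan--Meier Estimator and its Bootstrap on the Whole Plane:\\
an Exponential Censoring Condition and its Necessity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article determines how much censoring Dabrowska's bivariate Kaplan--Meier estimator tolerates when it is used on the entire support of a life-time distribution $F$. Let $G$ be the censoring survival function. On the line, uniform consistency holds on the whole identifiable range, and $\int\dd F/G<\infty$ yields a Gaussian limit and a consistent bootstrap. In the plane we obtain these three conclusions if $\int e^{\lambda/G}\,\dd F<\infty$ for some $\lambda>0$, and we prove that no function of slower growth can replace the exponential. In particular, the estimator may exceed every power of the sample size although all moments of $1/G$ are finite. The failure is caused by the dependence between the two censoring times. If they are equal, independent, or linked by a common shock, then $\int\dd F/G^p<\infty$ for some $p>1$ suffices, whatever the dependence between the life-times. Applications include bootstrap confidence bands for the whole survival surface and confidence intervals for Spearman's rank correlation.
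\end{abstract}

\section{Introduction}

This article studies the Kaplan--Meier estimator and Efron's (1981) bootstrap for pairs of right-censored life-times, without any restriction of the time range. For a single life-time the theory is well developed. Wang (1987) and Stute and Wang (1993) proved uniform consistency on the whole identifiable range, and Chen and Lo (1997) found the rates. With $F$ the life-time distribution and $G$ the censoring survival function, the condition
\begin{equation}\label{eq:line}
 \int\frac{\dd F}{G}<\infty
\end{equation}
gives weak convergence on the whole line (Gill, 1983; Ying, 1989). Dobler (2016) showed that it also gives consistency of the bootstrap. His motivation was inference for functionals, such as the mean residual life-time, whose meaning changes when time is truncated.

The same need arises for a pair $T=(T_1,T_2)$, for instance the life-times of twins or the times to failure of paired organs. Let $S$ be the joint survival function, with margins $S_1$ and $S_2$. The usual measures of association depend on all of $S$. One example is \emph{Spearman's rank correlation}
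\begin{equation}\label{eq:rho}
 \rho=12\iint S(s,t)\,\dd S_1(s)\,\dd S_2(t)-3;
\end{equation}
see Eden, Li and Shepherd (2022) for its estimation and for versions adapted to a restricted region. Another is the \emph{covariance}
\begin{equation}\label{eq:cov}
 \operatorname{cov}(T_1,T_2)=\iint\{S(s,t)-S_1(s)S_2(t)\}\,\dd s\,\dd t .
\end{equation}

The standard estimator of $S$ is due to Dabrowska (1988). It is symmetric in the coordinates, needs no smoothing, and equals the empirical survival function if nothing is censored. Dabrowska (1989) and Gill, van der Laan and Wellner (1995) established weak convergence and bootstrap consistency, and the latter authors also proved efficiency under complete independence. Lo and Wang (1989) and Yandell and Horv\'ath (1988) treated the bootstrap for path-dependent estimators of the type introduced by Campbell and F\"oldes (1982). These results concern rectangles on which the probability of being at risk stays away from zero. Results without truncation exist for weighted estimators which use a model for the joint censoring law; see Lopez and Saint-Pierre (2012) and Gribkova and Lopez (2015). For Dabrowska's estimator we are not aware of any result on the whole support, not even of consistency. Pruitt (1991) showed that it assigns a non-vanishing amount of negative mass, so that arguments based on monotonicity are unavailable. The martingale which underlies the univariate proofs is also missing.

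We show that the answer in the plane differs greatly from \eqref{eq:line}. For a non-decreasing function $\varphi$, the condition $\int\varphi(1/G)\,\dd F<\infty$ guarantees a Gaussian limit and a consistent bootstrap on the whole plane if and only if $\varphi$ grows at least exponentially. For any other $\varphi$ it does not even guarantee that the estimator is bounded in probability. On the other hand, the univariate critical exponent is restored for a class of censoring laws which includes the usual designs. No assumption on the dependence between $T_1$ and $T_2$ is made anywhere.

Section~\ref{sec:pre} defines the estimators, recalls the known result on rectangles and gives the factorization on which the proofs are based. Section~\ref{sec:main} contains the main theorems. Inference for $S$, \eqref{eq:rho} and \eqref{eq:cov} is derived in Section~\ref{sec:app}, and Section~\ref{sec:disc} discusses what remains open. The proofs are collected in the Appendix.

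\section{Preliminary Results}\label{sec:pre}

Let $T=(T_1,T_2)$ and $C=(C_1,C_2)$ be independent random vectors in $(0,\infty)^2$ whose four marginal distributions are continuous. Inequalities and minima of vectors are taken coordinatewise, and $x<y$ means strict inequality in both coordinates. Let $F$ be the law of $T$. For $x=(s,t)\in\R_+^2=[0,\infty)^2$ put
\[
 S(x)=P(T>x),\qquad G(x)=P(C>x),\qquad H=SG .
\]
These functions are continuous. The margins of $G$ are denoted by $G_1,G_2$, and $A(\dd u\mid v)=-S(\dd u,v)/S(u,v)$ is the hazard measure of $T_1$ given $T_2>v$. We observe $n$ independent copies $O_i=(X_i,\delta_i)$ of $X=T\wedge C$ and $\delta=(\I\{T_1\le C_1\},\I\{T_2\le C_2\})$, and write $X_i=(X_{1i},X_{2i})$ and $\delta_i=(\delta_{1i},\delta_{2i})$.

The sample and the bootstrap sample are treated together by means of multiplicities $M_1,\dots,M_n$. For the sample, all $M_i$ equal one. For Efron's bootstrap, $(M_1,\dots,M_n)$ is multinomial$(n;1/n,\dots,1/n)$ and independent of the data; a star indicates this choice when the two have to be distinguished. Let
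\[
 Y(x)=\sum_{i=1}^nM_i\I\{X_i>x\}.
\]
In products and sums, $u$ runs through the uncensored first coordinates of the data and $v$ through the uncensored second coordinates. Where $Y(s,t)>0$, define
\[
 \wh S_n(s\mid t)=\prod_{u\le s}\frac{Y(u,t)}{Y(u-,t)},\qquad
 \wh S_{1n}(s)=\wh S_n(s\mid0),\qquad
 \wh S_{2n}(t)=\prod_{v\le t}\frac{Y(0,v)}{Y(0,v-)} .
\]
\emph{Dabrowska's estimator}, written as a product of odds ratios (cf.\ Gill, 1994), is
\begin{equation}\label{eq:dab}
 \wh S_n(s,t)=\wh S_{1n}(s)\wh S_{2n}(t)\prod_{u\le s}\prod_{v\le t}
 \frac{Y(u,v)\,Y(u-,v-)}{Y(u-,v)\,Y(u,v-)},
\end{equation}
and the \emph{Campbell--F\"oldes estimator} is $\wt S_n(s,t)=\wh S_{2n}(t)\wh S_n(s\mid t)$. Both are set to zero where $Y=0$. Weak convergence is understood as in van der Vaart and Wellner (1996). We rely on the following known result.

\begin{lemma}\label{lem:local}
Let $\bar S_n$ be $\wh S_n$ or $\wt S_n$. There are centred functions $\psi_x$, defined for $H(x)>0$, with the following property. If $H(z)>0$, then $\{\psi_x:x\le z\}$ is a Donsker class and, for both choices of multiplicities,
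\[
 \sup_{x\le z}\Big|\sqrt n\{\bar S_n(x)-S(x)\}-\frac1{\sqrt n}\sum_{i=1}^nM_i\psi_x(O_i)\Big|\stackrel{p}{\longrightarrow}0 .
\]
\end{lemma}

This is the functional delta-method, applied with the compact differentiability proved by Gill, van der Laan and Wellner (1995). Their results cover Dabrowska's map and the conditional Nelson--Aalen estimator, from which $-\log\wh S_n(s\mid t)$ differs by $O_p(1/n)$ on $[0,z]$. For $\wt S_n$ see also Lo and Wang (1989).

The next lemma separates $\wh S_n$ into a bounded factor and one correction for each censored second coordinate.

\begin{lemma}\label{lem:factor}
Let $\ell_j(u)=\log\{1+M_j/Y(u,X_{2j})\}$ and
\[
 D_j(s)=\sum_{u\le s\wedge X_{1j}}\{\ell_j(u)-\ell_j(u-)\}-\delta_{1j}\I\{X_{1j}\le s\}\ell_j(X_{1j}).
\]
On $\{Y>0\}$ we have $\wh S_n=\wt S_ne^{\Delta_n}$, where
\[
 \Delta_n(s,t)=\sum_{j=1}^n(1-\delta_{2j})\I\{X_{2j}\le t\}D_j(s).
\]
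Moreover, $|D_j(s)|\le M_j/Y(s\wedge X_{1j},X_{2j})$.
\end{lemma}

We put $\Delta_n=0$ where $Y=0$. The amount of censoring will often be measured by the condition
\begin{equation}\label{eq:power}
 S\le KG^p\quad\text{on }\R_+^2\text{ for some }K<\infty .
\end{equation}
It follows from $\int G^{-p}\dd F<\infty$ by monotonicity of $G$. The dependence between the censoring times enters through the following notion. We call the censoring \emph{regular} if there is a $\kappa<\infty$ such that
\begin{align}
 G(x)&\le\kappa G(y)\quad\text{if }x\le y\text{ and }G_k(x_k)\le2G_k(y_k),\ k=1,2,\label{eq:R1}\\
 \E\,G(C\wedge x)^{-3/2}&\le\kappa\,G(x)^{-1/2}\quad\text{if }G(x)>0 .\label{eq:R2}
\end{align}
On the line, the corresponding inequalities hold for every continuous law.

\begin{lemma}\label{lem:regular}
The censoring is regular in each of the following cases.
\begin{itemize}
\item[\rm(a)] $C_k=C_0'\wedge C_k'$, $k=1,2$, for independent and possibly infinite $C_0',C_1',C_2'$ without finite atoms. This includes $C_1=C_2$ as well as independent $C_1,C_2$.
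\item[\rm(b)] The copula of $C$ has a density which is bounded away from zero and infinity.
\end{itemize}
\end{lemma}

\section{Main Results}\label{sec:main}

We say that an estimator $\bar S_n$ has the \emph{whole-plane property} if there is a tight centred Gaussian process $W$ with continuous paths such that, on $\ell^\infty(\R_+^2)$,
\[
 \sqrt n(\bar S_n-S)\stackrel{d}{\longrightarrow}W
 \qquad\text{and}\qquad
 \sqrt n(\bar S_n^*-\bar S_n)\stackrel{d}{\longrightarrow}W,
\]
the latter conditionally on the data in probability. In all results below, $W$ has covariance function $\Gamma(x,y)=\E\,\psi_x(O_1)\psi_y(O_1)$ on $\{H>0\}$ and vanishes elsewhere.

\begin{thm}\label{thm:exp}
Dabrowska's estimator has the whole-plane property if
\begin{equation}\label{eq:exp}
 \int e^{\lambda/G}\,\dd F<\infty\quad\text{for some }\lambda>0 .
\end{equation}
\end{thm}

Compared with \eqref{eq:line}, this condition is very strong. The following theorem shows that it cannot be relaxed.

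\begin{thm}\label{thm:blowup}
Let $\varphi:[1,\infty)\to[1,\infty)$ be non-decreasing with $\liminf_{r\to\infty}r^{-1}\log\varphi(r)=0$. There are absolutely continuous laws of $T$ and $C$ with $G>0$ everywhere and $\int\varphi(1/G)\,\dd F<\infty$, and sample sizes $n_k\to\infty$, such that
\[
 P\Big(\sup_{x:\,Y(x)>0}\wh S_{n_k}(x)\ge n_k^{\,k}\Big)\longrightarrow1 .
\]
\end{thm}

The explosion takes place at points with a non-empty risk set. It therefore does not depend on how the estimator is extended beyond the data. The choice $\varphi(r)=e^{\sqrt r}$ gives an example in which $\int G^{-p}\dd F<\infty$ for every $p$. With the convention $\varphi(\infty)=\infty$, the two theorems combine as follows.

\begin{cor}
For non-decreasing $\varphi:[1,\infty)\to[1,\infty)$ the following are equivalent.
\begin{itemize}
\item[\rm(a)] $\wh S_n$ has the whole-plane property whenever $\int\varphi(1/G)\,\dd F<\infty$.
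\item[\rm(b)] $\sup|\wh S_n-S|\to0$ in probability whenever $\int\varphi(1/G)\,\dd F<\infty$.
\item[\rm(c)] $\liminf_{r\to\infty}r^{-1}\log\varphi(r)>0$.
\end{itemize}
\end{cor}

The mechanism behind Theorem~\ref{thm:blowup} is the following. Near a decreasing curve, the region in which $G$ is of order $g$ may consist of about $1/g$ separate pieces. The few individuals observed beyond the curve belong to the risk sets of all these pieces. The sampling error in their number is thus repeated $1/g$ times, with the same sign, in the logarithm of \eqref{eq:dab}. Regular censoring rules this out.

\begin{thm}\label{thm:regular}
Suppose that the censoring is regular and that \eqref{eq:power} holds.
\begin{itemize}
\item[\rm(a)] If $p>1$, then $\wh S_n$ has the whole-plane property.
\item[\rm(b)] If $0<p\le1$, then $\sup|\wh S_n-S|=O_p(n^{-p/(p+1)+\varepsilon})$ for every $\varepsilon>0$.
\end{itemize}
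\end{thm}

If nothing is known about the dependence between $C_1$ and $C_2$, one may change the estimator instead. Let $\check S_n=\min(\wh S_n,2\wt S_n)$ be the \emph{capped} Dabrowska estimator.

\begin{thm}\label{thm:repair}
Let the dependence between $C_1$ and $C_2$ be arbitrary.
\begin{itemize}
\item[\rm(a)] If \eqref{eq:power} holds for some $p>1$, then $\wt S_n$ has the whole-plane property.
\item[\rm(b)] If \eqref{eq:power} holds for some $p>3$, then $\check S_n$ has the whole-plane property, with the covariance function of Dabrowska's estimator.
\item[\rm(c)] For every $p\in[1,3)$ there are laws with $S\le G^p$ for which the asymptotic variance $\Gamma(x,x)$ of Dabrowska's estimator is unbounded in $x$.
\end{itemize}
\end{thm}

\begin{rem}\rm
In the situation of (c), no estimator with the pointwise limit laws of $\wh S_n$ has the whole-plane property. Hence the exponent $3$ in (b) cannot be lowered by another modification near the boundary. The exponent $1$ in Theorems~\ref{thm:regular}(a) and~\ref{thm:repair}(a) is also sharp. If $T_1,T_2,C_1,C_2$ are independent standard exponential variables, then $S=G$, and the limit on the first axis would be $e^{-s}B_0((e^{2s}-1)/2)$ for a Brownian motion $B_0$. This process is unbounded.
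\end{rem}

The statements on $\wh S_n$ and $\check S_n$ rest on a distribution-free inequality which remains valid down to risk sets of size one. A set $B\subset\R_+^2$ is a \emph{lower set} if $x\in B$ implies $[0,x]\subset B$. We write $\|\cdot\|_q$ for the $L^q$-norm with respect to the joint law of data and multiplicities.

\begin{lemma}\label{lem:key}
Let $B$ be a compact lower set. Let $g>0$ and $\sigma\ge0$ be measurable functions such that, for every $c$, we have $G\ge g(c)$ and $S\ge\sigma(c)$ on $B\cap[0,c]$. Then, for all $n,q\in\mathbb N$ and both choices of multiplicities,
\[
 \Big\|\sup_B|\Delta_n|\Big\|_q\le K_q\Big(\E\,\frac{\{1\vee ng(C)\sigma(C)\}^{-1/2}}{g(C)}+\big\{1\vee n\inf_BH\big\}^{-1/2}\Big),
\]
where $K_q$ depends on $q$ only.
\end{lemma}

\section{Applications}\label{sec:app}

In this section $\bar S_n$ is one of $\wh S_n$, $\wt S_n$, $\check S_n$, under assumptions which give it the whole-plane property.

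\subsection*{Confidence Bands for the Survival Surface}

Let $q_n^*$ be the conditional $(1-\alpha)$-quantile of $\sqrt n\sup|\bar S_n^*-\bar S_n|$, where $\alpha\in(0,1)$. The process $W$ is non-degenerate, since its margins are the univariate Kaplan--Meier limits. Its supremum norm therefore has a continuous distribution, and the continuous mapping theorem gives
\[
 P\big(|\bar S_n(x)-S(x)|\le q_n^*/\sqrt n\ \text{ for all }x\in\R_+^2\big)\longrightarrow1-\alpha .
\]
No rectangle has to be selected in advance.

\subsection*{Confidence Intervals for Measures of Association}

Consider $\Phi(\theta)=\iint\theta\,\dd\theta_1\dd\theta_2$ on the bounded measurable functions $\theta$ whose margins $\theta_1=\theta(\cdot,0)$ and $\theta_2=\theta(0,\cdot)$ are survival functions. All three estimators belong to this set. By Fubini's theorem,
\[
 \Phi(\theta)=\iint(\theta-S)\,\dd\theta_1\dd\theta_2+\E[\{1-\theta_1(T_1)\}\{1-\theta_2(T_2)\}].
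\]
Let $\theta=S+\tau f_\tau$, where $f_\tau$ converges uniformly to a bounded continuous $f$ as $\tau\to0$. The measures $\dd\theta_1\dd\theta_2$ converge weakly, so the first term divided by $\tau$ tends to $\iint f\,\dd S_1\dd S_2$. The second term is a bounded bilinear form in $1-\theta_1$ and $1-\theta_2$. Hence $\Phi$ is Hadamard-differentiable at $S$ tangentially to the continuous functions. Section~3.9 of van der Vaart and Wellner (1996) now yields the following result.

\begin{cor}
Let $\bar\rho_n=12\Phi(\bar S_n)-3$. Then $\sqrt n(\bar\rho_n-\rho)$ has a centred normal limit, and $\sqrt n(\bar\rho_n^*-\bar\rho_n)$ has the same conditional limit in probability. If this limit is non-degenerate, bootstrap confidence intervals for $\rho$ are asymptotically exact.
\end{cor}

For bounded life-times the same holds for \eqref{eq:cov}, which is then the sum of a bounded linear and a bounded bilinear functional.

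\section{Discussion}\label{sec:disc}

In the plane, the behaviour of the Kaplan--Meier estimator on its whole support depends on the shape of the censoring law as well as on the amount of censoring. Under regular censoring the critical exponent is the same as on the line. Under arbitrary censoring an exponential moment is required, and capping reduces this to a power condition with critical exponent three. The examples of Theorem~\ref{thm:blowup} delimit what can be proved in general. Their sample sizes are enormous, and we make no claim about the size of the effect in typical studies.

Several questions remain. We have not decided whether \eqref{eq:line} itself suffices in Theorem~\ref{thm:regular}(a), nor whether $p=3$ suffices in Theorem~\ref{thm:repair}(b). Kendall's rank correlation involves an integral with respect to the signed measure $\dd\wh S_n$ and needs more than uniform convergence. In three or more dimensions the factorization of Lemma~\ref{lem:factor} would have to be iterated, and we do not know which condition then replaces \eqref{eq:exp}.

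\vspace{.5cm}
\noindent{\Large\textbf{Appendix}}
\appendix

\medskip\noindent
Appendix~\ref{app:proofs} proves the positive results with the help of three lemmata from Appendix~\ref{app:aux}. The counterexamples are constructed in Appendix~\ref{app:counter}. Appendices~\ref{app:proofs} and~\ref{app:aux} apply to both choices of multiplicities, with probabilities taken jointly over data and multiplicities. Constants $K,K_q$ may change from line to line. Let $N(x)=\sum_iM_i\delta_{1i}\I\{X_i>x\}$ and, if $H(a,v)>0$,
\[
 \eta(a,v)=\sup_{0\le u\le a}\frac{|Y-nH|(u,v)+|N-\E N|(u,v)}{nH(u,v)} .
\]
Let $\bar\eta(h)$ be the supremum over $\{H\ge h\}$ of $\eta$ and of its analogue with the two coordinates interchanged.

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:factor}]
For fixed $v$, the product over $u$ in \eqref{eq:dab} is $\wh S_n(s\mid v)/\wh S_n(s\mid v-)$. The product of these ratios over all observed second coordinates up to $t$, censored or not, telescopes to $\wh S_n(s\mid t)/\wh S_{1n}(s)$. Therefore
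\[
 \frac{\wh S_n(s,t)}{\wt S_n(s,t)}=\prod_{j:\ \delta_{2j}=0,\ X_{2j}\le t}\frac{\wh S_n(s\mid X_{2j}-)}{\wh S_n(s\mid X_{2j})}.
\]
Since $Y(u,X_{2j}-)=Y(u,X_{2j})+M_j\I\{u<X_{1j}\}$, the logarithm of the $j$th ratio is $D_j(s)$. The function $\ell_j$ is non-negative and non-decreasing. So $D_j(s)$ is the difference of two numbers in $[0,\ell_j(s\wedge X_{1j})]$, which gives the bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
A univariate time $C'$ with continuous survival function $G'$ satisfies
\begin{equation}\label{eq:uni}
 \E\,G'(C'\wedge s)^{-3/2}=\int_{G'(s)}^1r^{-3/2}\dd r+G'(s)^{-1/2}\le3G'(s)^{-1/2}.
\end{equation}
In (a) we have $G(s,t)=G_0'(s\vee t)G_1'(s)G_2'(t)$. For $x\le y$ this implies $G(x)/G(y)\le\prod_kG_k(x_k)/G_k(y_k)$, and \eqref{eq:R1} follows. Moreover,
\[
 G(C\wedge x)\ge G_0'(C_0'\wedge(s\vee t))\,G_1'(C_1'\wedge s)\,G_2'(C_2'\wedge t),
\]
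so independence and \eqref{eq:uni} give \eqref{eq:R2} with $\kappa=27$. In (b), both the law of $C$ and the function $G$ agree up to constant factors with those for independent $C_1,C_2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $I_j=[0,X_{1j}]\times\{X_{2j}\}$. If $\delta_{2j}=0$ and $I_j$ meets $B$, let $y_j$ be the rightmost point of $I_j\cap B$ and put $a_j=1/(1\vee nH(y_j))$. Otherwise put $a_j=0$. The $a_j$ are i.i.d.\ and bounded by $\bar a=1/(1\vee n\inf_BH)$. Write $\Theta=n\E a_1^{3/2}$.

We first define the linear part of $\Delta_n$. Let $f=\I_{B\cap\{nH\ge1\}}/(nH)$. If $\delta_{2j}=0$, let $\mu_j^+$ be the measure $f(u,X_{2j})A(\dd u\mid X_{2j})$ on $I_j$, and let $\mu_j^-$ be the mass $\delta_{1j}f(X_j)$ at $X_j$. Otherwise both measures are zero. Both have total mass at most $a_j$, because $A(\dd u\mid v)\le-H(\dd u,v)/H(u,v)$. Given that the $j$th censoring vector equals $c$, both have the expectation $-f(u,c_2)S(\dd u,c_2)$ on $[0,c_1]\times\{c_2\}$. With $\mu_j=\mu_j^+-\mu_j^-$, Lemma~\ref{lem:max} thus yields
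\begin{equation}\label{eq:linear}
 \Big\|\sup_x\Big|\sum_jM_j\mu_j[0,x]\Big|\Big\|_q
 \le K_q\big\{(\Theta\bar a^{1/2})^{1/2}+\bar a\big\}\le K_q(\Theta+\bar a^{1/2}).
\end{equation}

Next, let $x=(s,t)\in B$ with $Y(x)>0$, and let $\delta_{2j}=0$ and $X_{2j}\le t$. Then $(s\wedge X_{1j},X_{2j})\le y_j$. The error $|D_j(s)-M_j\mu_j[0,x]|$ is always at most $2M_j$, by Lemma~\ref{lem:factor} and $Y(x)\ge1$. If $a_j<1$ and $\eta(y_j)\le1/2$, then it is at most $KM_ja_j\{\eta(y_j)+M_ja_j\}$ by Lemma~\ref{lem:det}(b). If $\eta(y_j)>1/2$, we use $2M_j\le16M_j\eta(y_j)^3$. In every case the error is bounded by $\zeta_ja_j^{3/2}$, where
\[
 \zeta_j=KM_j^2\big(1+a_j^{-1/2}\eta(y_j)\I\{0<a_j<1\}\big)^3 .
\]
This bound does not depend on $x$. For any indices $j_1,\dots,j_q$, H\"older's inequality and Lemma~\ref{lem:eta}(a) give
$\E(\zeta_{j_1}\cdots\zeta_{j_q}\mid O_{j_1},\dots,O_{j_q})\le K_q$.
Expanding the $q$th power and applying Rosenthal's inequality for non-negative summands, we obtain
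\begin{equation}\label{eq:errors}
 \Big\|\sum_j\zeta_ja_j^{3/2}\Big\|_q\le K_q\Big\|\sum_ja_j^{3/2}\Big\|_q\le K_q(\Theta+\bar a^{3/2}).
\end{equation}

It remains to bound $\Theta$. Let $(T,C)$ generate the first observation and condition on $C=c$. If $a_1>0$, then $T_2>c_2$ and
\[
 H(y_1)\ge g(c)\{\sigma(c)\vee S(T_1,c_2)\}.
\]
On the event $\{T_2>c_2\}$, the law of $S(T_1,c_2)$ is Lebesgue measure on $[0,S(0,c_2)]$. Consequently,
\[
 n\E(a_1^{3/2}\mid C=c)\le n\int_0^\infty\{1\vee ng(c)(\sigma(c)\vee r)\}^{-3/2}\dd r
 =\frac{3\{1\vee ng(c)\sigma(c)\}^{-1/2}}{g(c)} .
\]
Together with \eqref{eq:linear} and \eqref{eq:errors}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:exp}, \ref{thm:regular} and \ref{thm:repair}{\rm(a), (b)}]
Condition \eqref{eq:exp} implies \eqref{eq:power} for every $p$. Thus \eqref{eq:power} holds in all cases, and with $\gamma=p/(p+1)$ it gives
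\begin{equation}\label{eq:SH}
 S\le KH^\gamma,\qquad G\ge(H/K)^{1/(p+1)} .
\end{equation}

\emph{Step 1: truncation.} As in Dobler (2016), we reduce the problem to the behaviour near the end of the support. Suppose that $\bar S_n$ satisfies the conclusion of Lemma~\ref{lem:local} and that, for both choices of multiplicities and all $\varepsilon>0$,
\begin{equation}\label{eq:tail}
 \lim_{h\downarrow0}\limsup_{n\to\infty}P\Big(\sup_{H<h}\sqrt n|\bar S_n-S|>\varepsilon\Big)=0 .
\end{equation}
The compact set $\{H\ge h\}$ is covered by finitely many rectangles $[0,z]$ with $H(z)>0$. Hence $\{\psi_x:H(x)\ge h\}$ is Donsker. By the bootstrap theorem of Gin\'e and Zinn (1990), both convergences in the whole-plane property hold on $\{H\ge h\}$. The limit has continuous paths there, because $S$ is continuous and the jumps of the estimators are uniformly $O_p(1/n)$ by the bound on $D_j$ and its transposed version.

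By \eqref{eq:tail}, $\sqrt n(\bar S_n-S)$ is asymptotically tight on $\R_+^2$. It converges to a Gaussian process $W$ with $\sup_{H<h}|W|\to0$ as $h\downarrow0$, and $W$ is therefore continuous. Setting the bootstrap process to zero on $\{H<h\}$ changes its conditional law, in the bounded Lipschitz metric, by at most
\[
 \E\Big(2\wedge\sup_{H<h}\sqrt n|\bar S_n^*-\bar S_n|\ \Big|\ O_1,\dots,O_n\Big).
\]
Two applications of \eqref{eq:tail} show that the expectation of this bound vanishes as $n\to\infty$ and then $h\downarrow0$. So \eqref{eq:tail} implies the whole-plane property.

\emph{Step 2: the estimator $\wt S_n$.} Fix $\beta\in(0,1)$, with $(1-\beta)\gamma>1/2$ if $p>1$. Let $h_n$ be the power of two in $[n^{\beta-1},2n^{\beta-1})$. For powers of two $h\in[h_n,1/2]$, write $\mathcal R_h=\{h\le H\le2h\}$. Lemma~\ref{lem:eta}(b) with large $q$ gives $\bar\eta(h_n)\log n\to0$ in probability. Apply Lemma~\ref{lem:det}(a) to both factors of $\wt S_n$. We obtain events $\Omega_n$ with $P(\Omega_n)\to1$ on which, throughout each $\mathcal R_h$,
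\[
 Y>0,\qquad\wt S_n\le2S,\qquad|\wt S_n-S|\le KS\,\bar\eta(h)\log(e/h).
\]
Hence
\begin{equation}\label{eq:shell1}
 \E\Big[\I_{\Omega_n}\sup_{\mathcal R_h}\sqrt n|\wt S_n-S|\Big]\le K_qh^{\gamma-1/2-1/q}\log(e/h).
\end{equation}
The estimator $\wt S_n$ is non-increasing along the path from $(0,0)$ via $(0,t)$ to $(s,t)$. If $H(s,t)\le h_n$, this path contains a point with $H=h_n$. On $\Omega_n$ we therefore have
\begin{equation}\label{eq:outer}
 \wt S_n+S\le Kh_n^\gamma\quad\text{on }\{H\le h_n\}.
\end{equation}
Let $p>1$. Then $\sqrt nh_n^\gamma$ tends to zero at a polynomial rate, and for large $q$ the bounds \eqref{eq:shell1} are summable over $h=2^{-k}$. This proves \eqref{eq:tail} for $\wt S_n$, and thus Theorem~\ref{thm:repair}(a).

\emph{Step 3: the correction on $\{H\ge h\}$.} We claim that
\begin{equation}\label{eq:bulk}
 \E\sup_{H\ge h}|\Delta_n|\le K(nh)^{-1/2}L(h),
\end{equation}
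where $L(h)=h^{-1/(p+1)}$ in general and $L(h)=\log^2(e/h)$ for regular censoring.

In general, \eqref{eq:SH} shows that $\{H\ge h\}$ is covered by the sets $B=\{G\ge g,\ S\ge h/(2g)\}$, where $g$ runs through the powers of two between $h^{1/(p+1)}/K$ and $1$. For each of them, Lemma~\ref{lem:key} with constant functions gives the bound $Kg^{-1}(nh)^{-1/2}$. Summation yields \eqref{eq:bulk}.

For regular censoring, draw a vertical line at which $G_1=2^{-i}$ and a horizontal line at which $G_2=2^{-i}$ for each $i\ge0$, starting with the axes. These lines form closed cells $[z^-,z]$, and $G(z^-)\le\kappa G(z)$ by \eqref{eq:R1}. At most $K\log^2(e/h)$ cells meet $\{H\ge h\}$. The part of such a cell within $\{H\ge h\}$ lies in $B=\{x\le z:S(x)\ge\sigma\}$, where $\sigma=h/(\kappa G(z))$. Take $g(c)=G(c\wedge z)$ in Lemma~\ref{lem:key}. By \eqref{eq:R2} the resulting bound is $K(nh)^{-1/2}$, and \eqref{eq:bulk} follows.

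Since $|\check S_n-\wt S_n|\le2\wt S_n|\Delta_n|$, we conclude that
\begin{equation}\label{eq:shell2}
 \E\Big[\I_{\Omega_n}\sup_{\mathcal R_h}\sqrt n|\check S_n-\wt S_n|\Big]\le Kh^{\gamma-1/2}L(h).
\end{equation}
This is summable if $p>3$, and also if $p>1$ and the censoring is regular. In these cases $\check S_n$ satisfies \eqref{eq:tail}, by Step~2 and $\check S_n\le2\wt S_n$. For fixed $h$, \eqref{eq:bulk} shows that $\check S_n=\wh S_n$ on $\{H\ge h\}$ with probability tending to one, so Lemma~\ref{lem:local} extends to $\check S_n$. This proves Theorem~\ref{thm:repair}(b).

\emph{Step 4: the correction on the whole plane.} We show that \eqref{eq:exp}, and also regularity of the censoring, implies
\begin{equation}\label{eq:boundary}
 \sup_{\R_+^2}|\Delta_n|=o_p(\log n).
\end{equation}

Assume \eqref{eq:exp} and put $g_n=\lambda/(2\log n)$. Markov's inequality gives $nP(G(T)<g_n)\to0$. Hence $\{Y>0\}\subset\{G\ge g_n\}$ with probability tending to one. Fix $m\in\mathbb N$ and divide each axis into $m$ intervals of probability $1/m$ under the respective margin of $C$. Only cells $[z^-,z]$ with $G(z^-)>0$ can meet $\{G\ge g_n\}$; here $z$ may have infinite coordinates. For such a cell,
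\[
 P(G(C\wedge z)=0)\le2/m .
\]
Indeed, on $\{C_1>z_1\}$ we have $G(C\wedge z)\ge G(z_1,C_2)>0$ almost surely, by continuity of $G(z_1,\cdot)$. The event $\{C_2>z_2\}$ is treated in the same way, and on $\{C\le z^-\}$ we have $G(C\wedge z)\ge G(z^-)>0$. What remains is contained in two strips of probability $1/m$ each.

Apply Lemma~\ref{lem:key} with $q=3$, $B=\{x\le z:G(x)\ge g_n\}$, $g(c)=G(c\wedge z)\vee g_n$ and $\sigma=0$. By dominated convergence,
\[
 \limsup_{n\to\infty}g_n\Big\|\sup_B|\Delta_n|\Big\|_3\le K\,P(G(C\wedge z)=0)\le2K/m .
\]
Summing the third powers over at most $m^2$ cells gives
\[
 \limsup_{n\to\infty}\E\Big(g_n\sup_{G\ge g_n}|\Delta_n|\Big)^3\le K/m .
\]
As $m$ is arbitrary, \eqref{eq:boundary} follows.

Now let the censoring be regular, and use the grid of Step~3. With probability tending to one, $G_1$ and $G_2$ are at least $n^{-2}$ on $\{Y>0\}$. Hence only a fixed collection of $O(\log n)$ lines and $O(\log^2n)$ cells has to be considered. Put $\varepsilon_n=n^{-1}(\log n)^{-5/4}$. For every $v$ we have $P(X_2>v,\ H(X_1,v)<\varepsilon_n)\le\varepsilon_n$. A given line thus contains a point with $Y>0$ and $H<\varepsilon_n$ with probability at most $n\varepsilon_n$. With probability tending to one, none of our lines contains such a point.

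On this event, let $(s,t)\in[z^-,z]$ with $Y(s,t)>0$. Then $H\ge\varepsilon_n$ at both $(s,z_2^-)$ and $(z_1^-,t)$. With $\sigma_0=\varepsilon_n/(\kappa G(z))$, the point $(s,t)$ therefore belongs to the compact lower set
\[
 B=\{y\le z:\ S(y_1,y_2\wedge z_2^-)\ge\sigma_0,\ S(y_1\wedge z_1^-,y_2)\ge\sigma_0\}.
\]
In Lemma~\ref{lem:key} we may take $g(c)=G(c\wedge z)$, together with $\sigma(c)=0$ if $c>z^-$ and $\sigma(c)=\sigma_0$ otherwise. By \eqref{eq:R1} and \eqref{eq:R2},
\[
 \Big\|\sup_B|\Delta_n|\Big\|_8\le K\Big\{\frac{G(z^-)}{G(z)}+\frac{\kappa}{\sqrt{n\sigma_0G(z)}}+1\Big\}\le K(\log n)^{5/8}.
\]
The maximum over $O(\log^2n)$ cells has $L^8$-norm $O((\log n)^{7/8})$. This proves \eqref{eq:boundary}.

\emph{Step 5: conclusion.} Under \eqref{eq:exp}, choose $p=8$ and $\beta=1/4$. For this choice, and for any $p,\beta$ under regular censoring, \eqref{eq:bulk} tends to zero at $h=h_n$. Thus $\wh S_n=\check S_n$ on $\{H\ge h_n\}$ with probability tending to one. On the complement, \eqref{eq:outer} and \eqref{eq:boundary} give
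\begin{equation}\label{eq:last}
 \sup_{H\le h_n}|\wh S_n-S|\le n^{-(1-\beta)\gamma+o_p(1)} .
\end{equation}
For $p>1$ this is $o_p(n^{-1/2})$. Hence $\wh S_n$ satisfies \eqref{eq:tail}, which proves Theorems~\ref{thm:exp} and~\ref{thm:regular}(a).

For $p\le1$ we have $\gamma\le1/2$. Summing \eqref{eq:shell1} and \eqref{eq:shell2}, and using $h\ge1/n$, we get $\sup_{H\ge h_n}|\wh S_n-S|=O_p(n^{-\gamma+1/q}\log^3n)$. Theorem~\ref{thm:regular}(b) follows from this and \eqref{eq:last} by taking $q$ large and $\beta$ small.
\end{proof}

\section{Auxiliary Lemmata}\label{app:aux}

For both choices of multiplicities, $\sum_iM_i=n$, and every moment of $M_i$ is bounded uniformly in $n$.

\begin{lemma}\label{lem:max}
Let $\mu_i=\mu(O_i,\cdot)$ be measures on $\R_+^2$, given by a fixed kernel, with total masses $a_i\le\bar a$. With $Q$ running through all rectangles and $q\in\mathbb N$,
\[
 \Big\|\sup_Q\Big|\sum_iM_i\{\mu_i(Q)-\E\mu_i(Q)\}\Big|\Big\|_q\le K_q\{(n\E a_1^2)^{1/2}+\bar a\}.
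\]
The same bound holds for the sum over any fixed subset of indices.
\end{lemma}

\begin{proof}
Symmetrize conditionally on the multiplicities. Given data and multiplicities, the resulting Rademacher process is subgaussian for a semimetric $d$ with
\[
 d(Q,Q')^2=\sum_iM_i^2\{\mu_i(Q)-\mu_i(Q')\}^2\le\nu(Q\triangle Q'),\qquad\nu=\sum_iM_i^2a_i\mu_i .
\]
The total mass of $\nu$ is $V=\sum_iM_i^2a_i^2$. Rectangles form a Vapnik--Chervonenkis class, so their covering number at radius $\varepsilon\sqrt V$ is bounded by a universal polynomial in $1/\varepsilon$. Dudley's entropy bound shows that the conditional $L^q$-norm of the supremum is at most $K_q\sqrt V$; see Sections~2.2, 2.3 and~2.6 of van der Vaart and Wellner (1996). Finally, expand $V^q$ and use the independence and the bounded moments of the multiplicities. With Rosenthal's inequality this gives $\|V\|_q\le K_q\|\sum_ia_i^2\|_q\le K_q(n\E a_1^2+\bar a^2)$.
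\end{proof}

\begin{lemma}\label{lem:eta}
{\rm(a)} If $nH(y)\ge1$, then $\|\eta(y)\|_q\le K_q(nH(y))^{-1/2}$. This also holds conditionally on any $r$ of the observations, with a constant depending on $q$ and $r$ only.

{\rm(b)} If $1/n\le h\le1$, then $\|\bar\eta(h)\|_q\le K_q(nh)^{-1/2}h^{-1/q}$.
\end{lemma}

\begin{proof}
(a) Let $y=(a,v)$ and $k\ge0$. For all $u$ with $2^kH(y)\le H(u,v)\le2^{k+1}H(y)$, the counts $Y(u,v)$ and $N(u,v)$ involve only observations in one quadrant of probability at most $2^{k+1}H(y)$. By Lemma~\ref{lem:max}, these $u$ contribute at most $K_q(2^knH(y))^{-1/2}$. Now sum over $k$. The terms belonging to $r$ fixed observations change $\eta(y)$ by at most $2(M_{j_1}+\dots+M_{j_r})/(nH(y))$, and the argument applies to the remaining terms.

(b) Divide the plane into $\lceil1/h\rceil$ horizontal strips, each of probability at most $h$ under the law of $X$. Let $(u,v)$ lie in a strip with lower edge $v_0$, and let $H(u,v)\ge h$. Then $h\le H(u,v_0)\le2H(u,v)$. The centred counts at $(u,v)$ and $(u,v_0)$ differ by centred counts of a rectangle within the strip. By (a) and Lemma~\ref{lem:max}, the supremum of $\eta$ over the part of the strip in $\{H\ge h\}$ has $L^q$-norm at most $K_q(nh)^{-1/2}$. Sum the $q$th powers over the strips, and repeat the argument with the coordinates interchanged.
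\end{proof}

\begin{lemma}\label{lem:det}
Suppose that $\eta=\eta(a,v)\le1/2$, and write $h(u)=nH(u,v)$. With a universal constant $K$, the following holds.

{\rm(a)} $\big|\log\wh S_n(a\mid v)-\log\{S(a,v)/S(0,v)\}\big|\le K\eta\log\{e/H(a,v)\}$.

{\rm(b)} For $w\ge0$ and $\ell(u)=\log\{1+w/Y(u,v)\}$,
\[
 \Big|\sum_{u\le a}\{\ell(u)-\ell(u-)\}-w\int_0^a\frac{A(\dd u\mid v)}{h(u)}\Big|+\Big|\ell(a)-\frac w{h(a)}\Big|
 \le\frac{Kw}{h(a)}\Big(\eta+\frac w{h(a)}\Big).
\]
\end{lemma}

\begin{proof}
For $k=1,2$ let $J_k=h(a)^{1-k}+\int_0^ah^{-k}|\dd h|$. Then $J_1\le\log\{e/H(a,v)\}$ and $J_2\le2/h(a)$. We have $-(\E N)(\dd u,v)=h(u)A(\dd u\mid v)\le|\dd h(u)|$. Since $|N-\E N|\le\eta h$, integration by parts gives
\begin{equation}\label{eq:parts}
 \Big|\int_0^ah^{-k}|N(\dd u,v)|-\int_0^ah^{1-k}A(\dd u\mid v)\Big|\le2\eta J_k .
\end{equation}
The second integral is at most $J_k$.

At an uncensored $u$, the functions $Y(\cdot,v)$ and $N(\cdot,v)$ have the same jump. As $h$ is continuous, every $r$ between $Y(u,v)$ and $Y(u-,v)$ satisfies $|r/h(u)-1|\le\eta$. For such $r$,
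\[
 \frac1r=\frac{1+O(\eta)}{h(u)},\qquad
 -\frac{\dd}{\dd r}\log\Big(1+\frac wr\Big)=\frac w{h(u)^2}\Big\{1+O\Big(\eta+\frac w{h(a)}\Big)\Big\}.
\]
Apply the mean value theorem to each jump and use \eqref{eq:parts}. The case $k=1$ gives (a), and $k=2$ bounds the first term in (b). The second term is bounded by means of $|\log(1+r)-r|\le r^2$ for $r\ge0$.
\end{proof}

\section{The Counterexamples}\label{app:counter}

In this appendix all $M_i$ equal one. Both examples are built from the same block.

\emph{The block.} Let $b,m,J$ be positive integers. Divide $\{1,\dots,Jm\}$ into consecutive segments $\mathcal I_1,\dots,\mathcal I_J$ of length $m$. Put $e=(0.1,0.1)$ and $z_j=(\max\mathcal I_j,-\min\mathcal I_j)$. The block consists of the following weighted atoms, for $i\le Jm$ and $j\le J$:
\[
\begin{array}{lll}
 \text{life-times:}& t_i=(i,-i)\ \text{ with weight }1,& t_j^*=z_j+3e\ \text{ with weight }b^2,\\[2pt]
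 \text{censoring:}& c_i=t_i+e\ \text{ with weight }1,& c_j^*=z_j+4e\ \text{ with weight }b.
\end{array}
\]
Normalizing the weights gives two probability laws. We will evaluate the estimator at the points $x_j=z_j+2e$.

\emph{The mixture.} For each stage $k\ge1$, a block is moved into $(k,k+1)^2$ by increasing affine maps of the axes. It receives life-time probability $f_k$ and censoring probability $g_k$. We keep the original coordinates when discussing a single block. The remaining probabilities form stage $0$, which has one life-time atom in $(0,1)^2$ and one censoring atom strictly above it in the same square. Finally, each atom is spread uniformly over a small square. These squares are chosen so that their projections on either axis are disjoint and avoid the coordinates of the points $x_j$. The resulting laws are absolutely continuous, and $G>0$.

\emph{The factors.} Group the factors of the double product \eqref{eq:dab} at $x_j$ by the life-time atoms $\alpha$ and $\alpha'$ from which $u$ and $v$ originate. We call such a group the \emph{cell} $(\alpha_1,\alpha_2')$. No censoring occurs within the projections of a life-time atom, so the product over a cell telescopes. Let $Y$ now denote the number of observations strictly beyond the cell in both coordinates, and suppose that $Y\ge1$. If $\alpha=\alpha'$, the cell contributes
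\begin{equation}\label{eq:conc}
 1+Z/Y,
\end{equation}
where $Z$ is the number of completely observed pairs at $\alpha$. If $\alpha\ne\alpha'$, it contributes
\begin{equation}\label{eq:disc}
 \frac{Y(Y+U+V)}{(Y+U)(Y+V)}\ge\max\Big\{\frac1n,\ \exp\Big(-\frac{UV}{Y^2}\Big)\Big\}.
\end{equation}
Here $U$ and $V$ count the individuals at risk at the cell whose life-times are at $\alpha$ and $\alpha'$, respectively. If $\alpha$ and $\alpha'$ belong to different stages, then $UV=0$ and the factor is one. We write $L_k$ for the squared number of life-time atoms in the stages before $k$.

\begin{proof}[Proof of Theorem~\ref{thm:blowup}]
Take $b=1000$.

\emph{Step 1: one block with Poisson counts.} Suppose that the numbers of individuals with a given life-time atom and a given censoring atom are independent Poisson variables. Let the mean be the product of the two weights divided by $b$. Fix a segment $\mathcal I_j$. Denote the counts for $(t_i,c_j^*)$, $(t_j^*,c_i)$ and $(t_j^*,c_j^*)$ by $Z_{i*}$, $Z_{*i}$ and $Z_{**}$. Their means are $1$, $b$ and $b^2$, and $Y(x_j)=Z_{**}$.

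Consider first the \emph{inner} cells $(i,-l)$ with $i,l\in\mathcal I_j$, on the event $\{Z_{**}=1\}$. For $i>l$ the factor is one. By \eqref{eq:conc}, the logarithms of the factors with $i=l$ sum to at least
\[
 \Sigma^+=\sum_{i\in\mathcal I_j}\log\Big(1+\frac{Z_{i*}}{1+Z_{*i}}\Big).
\]
The events $\{Z_{i*}\ge1,\ Z_{*i}\le2b\}$ are independent and have probability at least $(1-\exp(-1))/2>1/4$. Each of them contributes at least $1/(4b)$. Hence $P(\Sigma^+\ge m/(16b))\to1$ as $m\to\infty$.

For $i<l$ put $d=l-i+1$. The censoring atoms beyond the cell are $c_i,\dots,c_l,c_j^*$, and the life-time atoms strictly beyond it are $t_{i+1},\dots,t_{l-1},t_j^*$. Write $Y=Z_{**}+Y'$. Then $U,V,Y'$ are independent Poisson variables with
\[
 \E U=\E V=1+d/b,\qquad\E Y'=bd+(d-2)(1+d/b).
\]
The ratio $\E Y'/\E U$ is at least $bd/2$ for $d\le b$, and at least $d-2+b^2/2$ for $d>b$. Also, $\E(1+Y')^{-2}\le2/(\E Y')^2$. Thus $\Sigma^-=\sum_{i<l}UV/(1+Y')^2$ satisfies
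\[
 \E\Sigma^-\le2m\Big\{\sum_{d\ge2}\frac4{b^2d^2}+\sum_{d>b}\frac1{(d-2+b^2/2)^2}\Big\}\le\frac{12m}{b^2}.
\]
Markov's inequality gives $P(\Sigma^->m/(32b))\le0.384$. As $\Sigma^+$ and $\Sigma^-$ do not involve $Z_{**}$, the event
\[
 E_j=\{Z_{**}=1,\ \Sigma^+-\Sigma^-\ge m/(32b)\}
\]
has probability at least $\pi=b^2\exp(-b^2)/2$ for large $m$. On $E_j$, the product over the inner cells is at least $\exp(m/(32b))$, by \eqref{eq:disc}. The events $E_1,\dots,E_J$ involve disjoint sets of counts and are therefore independent.

Now let $(u,v)\le x_j$ be any other cell of the block. Let $i$ be the largest integer with $i\le u$, and $l$ the smallest integer with $-l\le v$. Then $i<\min\mathcal I_j\le l$ or $i\le\max\mathcal I_j<l$. Each pair $(i,l)$ arises from at most four cells, so at most $8d$ of these cells have $l-i=d$. The atoms $t_{i+1},\dots,t_{l-1},t_j^*$ lie strictly beyond the cell. Hence $\E U/\E Y$ and $\E V/\E Y$ are at most $b^2/d$. Since $\E(1\vee Y)^{-2}\le6/(\E Y)^2$, the sum of $UV/(1\vee Y)^2$ over these cells has expectation at most $48b^4\sum_{d\le Jm}d^{-1}$. For fixed $J$ this is $o(m)$.

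We conclude that, for fixed $J$ and all large $m$, the following has probability at least $1-(1-\pi)^J-1/J$:
\begin{equation}\label{eq:gain}
 \begin{gathered}
 \text{for some $j$ we have $Y(x_j)=1$, and the product over}\\
 \text{the cells of the block below $x_j$ is at least }\exp(m/(64b)).
 \end{gathered}
\end{equation}

\emph{Step 2: choice of the stages.} Put $n_0=1$. Given the earlier stages, let $g_k=4^{-k}/n_{k-1}$ and $J=k$. For $m$ yet to be chosen, put
\[
 r_k=\frac{k(m+b)}{bg_k},\qquad\Lambda_k=\frac{k^2(m+b^2)(m+b)}b,\qquad
 n_k=\Big\lceil\frac{\Lambda_k\varphi(r_k)}{g_k^2}\Big\rceil,\qquad f_k=\frac{\Lambda_k}{n_kg_k}.
\]
The function $\varphi$ is non-decreasing with $\liminf r^{-1}\log\varphi(r)=0$. Hence $\log n_k=o(m)$ along some sequence of integers $m\to\infty$. We may thus fix $m$ so large that the probability bound for \eqref{eq:gain} holds and
\begin{equation}\label{eq:choice}
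 \frac m{64b}\ge(k+L_k+2)\log n_k .
\end{equation}
Every life-time atom of stage $k$ lies below one of the atoms $c_j^*$, so $1/G\le r_k$ there. Since $f_k\varphi(r_k)\le g_k$, we have
\[
 \int\varphi(1/G)\,\dd F\le\varphi(1)+\sum_{k\ge1}g_k<\infty .
\]

Take a sample of size $n_k$. The probability that it contains a life-time or a censoring vector from a later stage is at most $2n_k\sum_{l>k}g_l\to0$. Otherwise, only individuals with both $T$ and $C$ in stage $k$ are at risk at the cells of this stage. Their number is binomial with mean $\Lambda_k$. It is within total variation distance $f_kg_k\to0$ of a Poisson variable with the same mean (Barbour and Hall, 1984). The counts can therefore be coupled with those of Step~1, and \eqref{eq:gain} holds with probability tending to one.

On this event, the two marginal estimators and each of the at most $L_k$ cells of earlier stages contribute a factor of at least $1/n_k$. By \eqref{eq:choice},
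\[
 \wh S_{n_k}(x_j)\ge n_k^{-L_k-2}\exp(m/(64b))\ge n_k^{\,k}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:repair}{\rm(c)}]
Take $b=J=1$, $g_k\le4^{-k}$ and $f_k=g_k^p(m+1)^{1-p}$, where $m=m_k$. Let $S^{(k)}$ and $G^{(k)}$ be the survival functions of the normalized block of stage $k$. Every life-time atom lies below its own censoring atom of the same weight. Hence $S^{(k)}(x)>0$ implies $G^{(k)}(x)\ge S^{(k)}(x)\vee(m+1)^{-1}$, and so $f_kS^{(k)}\le(g_kG^{(k)})^p$. Wherever stage $0$ contributes to $S$, we have $G=1$. Elsewhere we sum over $k\ge1$ and use $p\ge1$. This gives $S\le G^p$.

Let $x$ be the evaluation point of stage $k$. The statistic $\log\wh S_n(x)$ is a smooth function, homogeneous of degree zero, of finitely many multinomial frequencies. One of them is the frequency of $\{X>x\}$, whose probability is $H(x)$. Let $\partial$ be the partial derivative with respect to this frequency, taken at the true probabilities. The delta-method gives
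\[
 \Gamma(x,x)\ge S(x)^2H(x)\,\partial^2=\frac{S(x)}{G(x)}\{H(x)\partial\}^2 .
\]
Each marginal estimator contributes at most $1$ to $|H(x)\partial|$, and each cell of an earlier stage at most $2$.

Suppose first that the later stages have no mass, so that $S(x)/G(x)=f_k/g_k$. By \eqref{eq:conc}, each of the $m$ cells $(i,-i)$ contributes $\frac14-\frac12$ to $H(x)\partial$. By \eqref{eq:disc}, a cell $(i,-l)$ with $d=l-i+1\ge2$ contributes
\[
 \frac1{d+1}\Big(\frac1{d-1}+\frac1{d+1}-\frac2d\Big).
\]
These terms are positive, and their sum over $d\ge2$ is at most $\frac13\cdot\frac12$. The total contribution of stage $k$ is therefore at most $-m/12$. For large $m$ it follows that
\[
 \Gamma(x,x)\ge g_k^{p-1}(m+1)^{1-p}\Big(\frac m{12}-2L_k-2\Big)^2 .
\]
Since $p<3$, we can choose $m$ such that the right-hand side exceeds $2k$. The ratio $S(x)/G(x)$ and the contribution of stage $k$ depend continuously on the total masses of the later stages. If $g_{k+1},g_{k+2},\dots$ are chosen sufficiently small, we thus still have $\Gamma(x,x)\ge k$. Each $g_l$ is subject to only finitely many such restrictions, so the choices can be made recursively.
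\end{proof}

\end{document}
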